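# Regularity of the Information Matrix of a Perceptron Network with Skip Connections

Claude

*Autonomous unpublished manuscript*

**Abstract** – For a fully connected layered network of sigmoidal units, the Fisher information matrix is known to be positive definite exactly when the network is irreducible. We study networks on arbitrary acyclic graphs. We prove that every irreducible sigmoidal network has a positive definite information matrix if its input and hidden units form no triangle. One triangle can produce a singular matrix, even for a minimal network with two hidden units. Among architectures made of completely joined layers, with at least three units in each hidden layer and arbitrary skip connections, we determine all those for which irreducibility and regularity are equivalent. For the arctangent activation we give a necessary and sufficient condition for regularity that holds on every acyclic graph and at every parameter.

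**Keywords** – Multilayer perceptron, Skip connection, Information matrix, Irreducibility, Sigmoidal function, Algebraic independence.

## 1 INTRODUCTION

A feed-forward network with Gaussian output noise is a nonlinear regression model. The usual asymptotic theory of such a model, including the normal limit of the least squares estimator, assumes that the Fisher information matrix at the true parameter is regular, that is, positive definite. Knowing this for generic parameters is often insufficient. To test whether a connection is needed, for instance, one must work at parameters where its weight is zero. We therefore want conditions that can be checked at a given parameter.

For one hidden layer the answer is classical. Sussmann (1992) called a network irreducible if no hidden unit has vanishing incoming or outgoing weights and no two hidden units have the same incoming weights and bias up to sign. Fukumizu (1996) proved that a three-layer perceptron has a regular information matrix if and only if it is irreducible, and asked for the corresponding conditions for other feed-forward networks and activation functions.

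Deep networks have been studied in several steps. Fefferman (1994) showed that a layered tanh network satisfying genericity conditions is determined, up to symmetries, by its input-output map. Vlačić and Bölcskei (2021) proved this for all irreducible tanh networks on acyclic graphs. These theorems concern the injectivity of the parametrization, whereas regularity concerns its derivative. Grohs and Trödler (2026, Theorem 1.3) extended Fukumizu's theorem to fully connected layered tanh networks of any depth. For arbitrary acyclic graphs, regularity at *generic* parameters has been proved for tanh and several other activations (*Beyond Homogeneity*, arXiv:2612.50600, Corollary E.3). These results leave open whether irreducibility guarantees regularity in the presence of skip connections, such as those of cascade networks (Fahlman & Lebiere, 1990) and residual networks (He et al., 2016).

We show that the answer depends on the graph. Our main theorem says that an irreducible sigmoidal network can be singular only if its graph contains a triangle, one of whose edges has weight zero. It contains the theorems of Fukumizu and of Grohs and Trödler as special cases. The restriction is necessary: for architectures made of completely joined layers with hidden widths at least three, every triangle gives rise to an irreducible singular network. We also show that the obstruction depends on the activation function. For the arctangent, an exact criterion holds on all graphs.

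Section 2 gives the definitions and elementary facts. Section 3 states the results and gives a small singular example. The proofs are in Section 4, and Section 5 records what remains open.

## 2 DEFINITIONS AND PRELIMINARIES

### 2.1 Networks on Acyclic Graphs

A *feed-forward graph* $G$ is a finite directed graph with $L$ input units, $H$ hidden units and $M$ output units. They are numbered from $1$ in this order, and every edge $b\to a$ satisfies $b<a$. We call $b$ a *parent* of $a$, and $a$ a *child* of $b$. Inputs have no parents, outputs have no children, and every hidden unit has at least one of each.

**Definition 1** *A network on $G$ with activation function $\rho$ has a real weight $w_{ab}$ for each edge $b\to a$ and a real bias $\zeta_a$ for each non-input unit $a$. These form the parameter $\boldsymbol\theta$. For $\mathbf x\in\mathbf R^L$, put $h_k=x_k$ for the inputs, and*

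$$
z_a=\zeta_a+\sum_{b\to a}w_{ab}h_b\quad(a\text{ not an input}),\qquad h_a=\rho(z_a)\quad(a\text{ hidden}).\tag{1}
$$

*The input-output map $\mathbf f(\mathbf x;\boldsymbol\theta)$ is the vector of the $z_o$, where $o$ ranges over the outputs.*

Throughout, $\rho$ is one of $\sigma(t)=1/(1+e^{-t})$, $\tau(t)=\tanh t$, and $\arctan t$. We call the first two *sigmoidal*.

We set $w_{ab}=0$ when there is no edge $b\to a$, and write $\mathbf w_a=(w_{ab})_{1\le b\le L+H}$. An edge is *active* if its weight is nonzero. The weight of an inactive edge is still a coordinate of $\boldsymbol\theta$. The *last active parent* of $a$ is the largest $b$ with $w_{ab}\ne0$.

The next definition is Sussmann's, written for a general graph.

**Definition 2** *A network is irreducible if*

- (1) $\mathbf w_a\neq\mathbf 0$ *for every hidden unit $a$;*
- (2) *every hidden unit has an active outgoing edge;*
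- (3) $(\mathbf w_a,\zeta_a)\ne\pm(\mathbf w_b,\zeta_b)$ *for any two different hidden units $a,b$.*

### 2.2 Fisher Information Matrix

Let $\mathbf x$ have a probability density $q$ with finite second moments. The observed output is $\mathbf f(\mathbf x;\boldsymbol\theta)$ plus independent centered Gaussian noise with a fixed positive definite covariance $V$. The information matrix of this model is

$$
I(\boldsymbol\theta)=\int\Big(\frac{\partial\mathbf f}{\partial\boldsymbol\theta}\Big)^TV^{-1}\frac{\partial\mathbf f}{\partial\boldsymbol\theta}\,q(\mathbf x)\,d\mathbf x\tag{2}
$$

(Fukumizu, 1996, Lemma 1).

Let $\mathbf v$ be a direction in the parameter space, with components $v_{ab}$ for the weights and $v_{a0}$ for the biases. A dot denotes differentiation in this direction. The chain rule gives

$$
\dot z_a=\delta_a+\sum_{b\text{ hidden}}w_{ab}\,\rho'(z_b)\,\dot z_b,\qquad \delta_a:=v_{a0}+\sum_{b\to a}v_{ab}h_b.\tag{3}
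$$

An *active path* is a sequence $\alpha=(a_0,\dots,a_m)$ of non-input units, with $m\ge0$, in which each $a_j\to a_{j+1}$ is an active edge. Let $w_\alpha\neq0$ be the product of its weights, and put $h_0=1$. Iterating eq.(3), we obtain for each output $o$

$$
\dot z_o=\sum_{\alpha}\sum_b w_\alpha\,v_{a_0b}\;h_b\prod_{j=0}^{m-1}\rho'(z_{a_j}).\tag{4}
$$

Here $\alpha$ ranges over the active paths ending at $o$, and $b$ ranges over $0$ and the parents of $a_0$. These derivatives are $O(1+|\mathbf x|)$, so the integral in eq.(2) is finite.

**Lemma 1** *$I(\boldsymbol\theta)$ is singular if and only if $\dot{\mathbf f}\equiv\mathbf 0$ for some $\mathbf v\ne\mathbf 0$.*

**[Proof]** We have $\mathbf v^TI\mathbf v=\int\dot{\mathbf f}^TV^{-1}\dot{\mathbf f}\,q\,d\mathbf x$. If this is zero, the real analytic function $\dot{\mathbf f}$ vanishes on a set of positive measure, and hence everywhere. The converse is immediate. **Q.E.D.**

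### 2.3 Redundant Units and the Shape of the Graph

On a general graph, two equal units need not cause a singularity. For example, each may be the only parent of its own output. We therefore need a second notion. Two different hidden units $a,b$ are *twins* if $z_a\equiv z_b$ or $z_a\equiv-z_b$ as functions of $\mathbf x$.

**Definition 3** *A network is weakly irreducible if no hidden unit is constant, every hidden unit has an active outgoing edge, and no two twins have a common child in $G$.*

Section 4 shows that irreducible networks are weakly irreducible, and that constant units and twins can be read off from the weights.

**Definition 4** *Let $G$ be a feed-forward graph.*

- (1) *A triangle is a triple $(p,b,a)$ with edges $p\to b$, $b\to a$ and $p\to a$, where $a$ and $b$ are hidden.*
- (2) *$G$ is confluent if any two hidden units with a common parent have a common child.*
- (3) *$G$ is a block graph if its units are divided into an input layer, hidden layers and an output layer, no edge lies inside a layer, and from one layer to another either all edges or none are present.*

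A triple ending in an output unit is not counted as a triangle. A graph in which one output receives an edge from every hidden unit is always confluent.

The two sigmoidal functions are interchangeable. In a $\sigma$-network, substitute $h_b=(1+\tau(z_b/2))/2$ for every hidden $b$, and take $z_b/2$ as the new input of that unit. This is an invertible linear change of $\boldsymbol\theta$ producing a $\tau$-network on $G$ with the same map. It preserves active edges, constant units and twins. It also applies the same invertible linear map to $(\mathbf w_a,\zeta_a)$ for every hidden $a$, and so preserves irreducibility. In the proofs we may thus assume that $\rho$ is $\tau$ or $\arctan$, both of which are odd.

**Lemma 2** *If $I(\boldsymbol\theta)$ is positive definite, the network is weakly irreducible. If $G$ is also confluent, the network is irreducible.*

**[Proof]** Suppose that a unit $c$ has a constant hidden parent or two twin parents. Then $1$ and the outputs of its parents are linearly dependent. Hence some nonzero $\mathbf v$, supported on the parameters of $c$, gives $\delta_c\equiv0$ and $\dot{\mathbf f}\equiv\mathbf 0$. If a hidden unit has no active outgoing edge, the derivative of $\mathbf f$ with respect to its bias vanishes. Lemma 1 gives the first assertion.

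A weakly irreducible network satisfies conditions (1) and (2) of Definition 2. Two units violating (3) would be twins with a common parent. In a confluent graph they would have a common child, which is excluded. **Q.E.D.**

## 3 MAIN THEOREM

**Theorem 1** *Let the activation function be sigmoidal.*

- (1) *If $G$ has no triangle, every irreducible network on $G$ has a positive definite Fisher information matrix. If $G$ is also confluent, the matrix is positive definite if and only if the network is irreducible.*
- (2) *Let $G$ be arbitrary. If an irreducible network has a singular information matrix, there is a triangle $(p,b,a)$ in which $p$ is the last active parent of both $a$ and $b$. In particular, $w_{ab}=0$.*

There is no restriction on depth or width and no genericity assumption. Fully connected layered graphs are confluent and have no triangle, so the theorems of Fukumizu (1996) and of Grohs and Trödler (2026, Theorem 1.3) follow. For an example with many skip connections, number the input and hidden layers $0,\dots,D$. Join any pairs of layers at odd distance, and join every layer to the output. Irreducibility and regularity are equivalent on this graph.

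For block graphs with hidden widths at least three, the hypotheses of Theorem 1(1) are exactly the right ones.

**Theorem 2** *Let the activation function be sigmoidal, and let $G$ be a block graph with at least three units in every hidden layer.*

- (1) *Every irreducible network on $G$ has a positive definite information matrix if and only if $G$ has no triangle.*
- (2) *Irreducibility and positive definiteness are equivalent at all parameters if and only if $G$ has no triangle and is confluent.*

The following example shows how a triangle causes a singularity.

### Example

For real $s$ and $\gamma$ we have

$$
\tau'(s+\gamma)\big(\tau(s)\sinh^2\gamma+\sinh\gamma\cosh\gamma\big)=\tau(s+\gamma)-\tau(s),\tag{5}
$$

since both sides equal $\sinh\gamma/(\cosh s\,\cosh(s+\gamma))$. Consider the network

$$
f(x;\boldsymbol\theta)=w_1\tau(u_1x+\zeta_1)+w_2\,\tau\big(u_2x+\omega\,\tau(u_1x+\zeta_1)+\zeta_2\big)+\eta\tag{6}
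$$

at the parameter $u_1=u_2=w_2=\zeta_2=1$, $w_1=-1$, $\zeta_1=\omega=\eta=0$.

This network is irreducible, and its map is $\tau(x+1)-\tau(x)$. It is also minimal. Indeed, its map is bounded and not monotone, whereas every bounded map of a network with one input and at most one hidden unit is monotone. Nevertheless, eq.(5) gives

$$
(\sinh^21)\frac{\partial f}{\partial\omega}+(\sinh1\cosh1)\frac{\partial f}{\partial\zeta_2}+\frac{\partial f}{\partial w_1}-\frac{\partial f}{\partial w_2}=0.\tag{7}
$$

Thus the information matrix is singular although no hidden unit can be removed.

The next theorem gives exact criteria that require no confluence. Its first case has no restriction on either the graph or the parameter.

**Theorem 3** *In each of the following cases, the information matrix is positive definite if and only if the network is weakly irreducible.*

- (1) *$\rho=\arctan$, and $G$ and $\boldsymbol\theta$ are arbitrary.*
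- (2) *$\rho$ is sigmoidal, $G$ is arbitrary, and every edge between hidden units is active.*
- (3) *$\rho$ is sigmoidal, $\boldsymbol\theta$ is arbitrary, and $G$ is layered, possibly sparsely: there is a function $d$, zero on the inputs, such that $d(a)=d(b)+1$ for every edge $b\to a$ with $a$ hidden.*

Theorem 1(2) also applies to residual networks, although their graphs contain many triangles. Let

$$
\mathbf s_0=\mathbf x,\qquad\mathbf s_l=\mathbf s_{l-1}+U_l\,\tau(W_l\mathbf s_{l-1}+\boldsymbol\zeta_l)\quad(1\le l\le D),\qquad\mathbf f=\mathbf s_D.\tag{8}
$$

Call the $l$th block irreducible if the three-layer network $\mathbf s\mapsto U_l\tau(W_l\mathbf s+\boldsymbol\zeta_l)$ is irreducible.

**Corollary 1** *Assume that $W_lU_{l-1}$ has no zero row for $2\le l\le D$. Then the information matrix of eq.(8), with respect to $(U_l,W_l,\boldsymbol\zeta_l)_{l=1}^D$, is positive definite if and only if every block is irreducible.*

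## 4 MATHEMATICAL PROOFS

We have to decide when the terms of eq.(4) are linearly independent. For tanh, we use a theorem of Ax to replace the nested functions $z_a$ by affine functions of new independent variables. We can then apply the pole argument for one hidden layer repeatedly.

The next statement is Theorem 3 of Ax (1971), specialized to the field of fractions of the complex-valued real analytic functions on $\mathbf R^L$.

**Proposition 1** *Let $y_1,\dots,y_n$ be such functions, and suppose that no nontrivial rational linear combination of them is constant. Then*

$$
\operatorname{tr.deg}_{\mathbf C}\mathbf C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ \ge\ n+\operatorname{rank}\Big(\frac{\partial y_j}{\partial x_k}\Big).
$$

We write $\mathbf y=(y_j)$ and $e^{\mathbf y}=(e^{y_j})$.

**Lemma 3** *Under the same assumptions, $\operatorname{tr.deg}_{\mathbf C}\mathbf C(\mathbf x,\mathbf y,e^{\mathbf y})\ge L+n$.*

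**[Proof]** Choose a real $\mu\ne0$ such that $y_1,\dots,y_n,\mu x_1,\dots,\mu x_L$ still satisfy the assumption. This is possible because the rational coefficients of a violating relation determine $\mu$, so only countably many values are excluded. The Jacobian of the enlarged family has rank $L$. By Proposition 1, $\mathbf C(\mathbf x,\mathbf y,e^{\mathbf y},e^{\mu\mathbf x})$ has transcendence degree at least $n+2L$. Removing the $L$ generators $e^{\mu x_k}$ lowers this by at most $L$. **Q.E.D.**

The following lemma is the one-variable core of the proof of Fukumizu (1996).

**Lemma 4** *Let finitely many pairs $(m_j,\gamma_j)\in\mathbf R^2$, with $m_j\ne0$, be distinct up to sign. Then the functions $1$, $\tau(m_js+\gamma_j)$ and $\tau'(m_js+\gamma_j)$ of $s\in\mathbf R$ are linearly independent.*

**[Proof]** We may assume that all $m_j>0$. A nontrivial relation extends meromorphically to $\mathbf C$ and involves some index $j$. Choose one with the largest $m_j$ among those involved. The point $s_0=(\pi i/2-\gamma_j)/m_j$ is a pole of $\tau(m_ks+\gamma_k)$ only if $m_k/m_j$ is an odd integer and $\gamma_k=\gamma_jm_k/m_j$. For an involved index $k$, this forces $k=j$. The two functions with index $j$ have poles of orders one and two at $s_0$, so both their coefficients vanish. This is a contradiction. **Q.E.D.**

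Fix an arbitrary network. For a nonconstant hidden unit $a$, let $a^*$ be the smallest among $a$ and its twins. We call it the *representative* of $a$, and let $R$ be the set of representatives. Put $k^*=k$ for $0\le k\le L$. Since $\rho$ is odd,

$$
h_a=\pm h_{a^*},\qquad\rho'(z_a)=\rho'(z_{a^*}).\tag{9}
$$

**Lemma 5** *Let $\rho=\tau$. There are real affine functions $\ell_r$ $(r\in R)$ on some $\mathbf R^n$, with rational linear parts, having the following properties.*

- (1) *For rational $k_r$ and real $\gamma$, we have $\sum_rk_rz_r\equiv\gamma$ if and only if $\sum_rk_r\ell_r\equiv\gamma$.*
- (2) *If a polynomial $\Phi$ satisfies $\Phi\big(\mathbf x,(\tau(z_r(\mathbf x)))_{r\in R}\big)\equiv0$, then $\Phi\big(\mathbf x,(\tau(\ell_r(\mathbf t)))_{r\in R}\big)=0$ for all $(\mathbf x,\mathbf t)\in\mathbf R^L\times\mathbf R^n$.*

**[Proof]** Modulo constant functions, the $2z_r$ generate a finitely generated torsion-free abelian group. Choose integer combinations $y_1,\dots,y_n$ of the $2z_r$ that represent a basis of this group. Then

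$$
z_r=\ell_r(\mathbf y),\qquad\ell_r(\mathbf t)=\gamma_r+\frac12\sum_jm_{rj}t_j,
$$

with $\gamma_r\in\mathbf R$ and $m_{rj}\in\mathbf Z$. No nontrivial rational combination of the $y_j$ is constant, which proves (1).

Define rational functions of indeterminates $E_1,\dots,E_n$ by

$$
Q_r(\mathbf E)=\frac{e^{2\gamma_r}\prod_jE_j^{m_{rj}}-1}{e^{2\gamma_r}\prod_jE_j^{m_{rj}}+1}.
$$

Then $\tau(\ell_r(\mathbf t))=Q_r(e^{\mathbf t})$ and $h_r=Q_r(e^{\mathbf y})$. The output of every hidden unit is constant or equals some $\pm h_r$. By eq.(1), every $z_r$, and therefore every $y_j$, lies in $\mathbf C(\mathbf x,e^{\mathbf y})$. Lemma 3 now shows that the $L+n$ functions $\mathbf x,e^{\mathbf y}$ are algebraically independent.

Under the assumption of (2), $\Phi(\mathbf X,(Q_r(\mathbf E))_r)$ is therefore the zero rational function of $\mathbf X$ and $\mathbf E$. Substitute $\mathbf X=\mathbf x$ and $\mathbf E=e^{\mathbf t}$, where all denominators are positive. **Q.E.D.**

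Call a function $\kappa:R\to\mathbf Z$ a *grading* if no $z_r$ equals a constant plus a rational combination of the $z_{r'}$ with $\kappa(r')<\kappa(r)$. The next lemma separates products one grade at a time. This device is analogous to the use of iterated residues for hyperplane arrangements (Brion & Vergne, 1999).

**Lemma 6** *Let $\rho=\tau$, and let $\kappa$ be a grading. Then the products*

$$
h_k\prod_{r\in S}\varphi_r(z_r)\tag{10}
$$

*are linearly independent, where $0\le k\le L$, $S$ is a subset of $R$ on which $\kappa$ is injective, and each $\varphi_r$ is $\tau$ or $\tau'$.*

**[Proof]** Since $\tau'=1-\tau^2$, Lemma 5(2) allows us to replace each $z_r$ in a linear relation by $\ell_r(\mathbf t)$. The variables $\mathbf x$ and $\mathbf t$ are then independent, and the relation splits according to $k$. It remains to treat the products $\prod_{r\in S}\varphi_r(\ell_r)$.

We use induction on the number of grades occurring in a relation. If none occurs, there is only the empty product. Otherwise, let $g$ be the largest grade, and write the relation as

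$$
A_0+\sum_{\kappa(r)=g}\big(A_r\,\tau(\ell_r)+B_r\,\tau'(\ell_r)\big)=0,\tag{11}
$$

where $A_0,A_r,B_r$ are combinations of products involving only smaller grades.

Let $N\subset\mathbf R^n$ be the common kernel of the linear parts of the $\ell_{r'}$ with $\kappa(r')<g$. If $\kappa(r)=g$, the linear part of $\ell_r$ is outside their rational span, by Lemma 5(1). All these linear parts are rational, so it is also outside their real span. It therefore does not vanish on $N$. Choose $\mathbf e\in N$ on which none of the linear parts of grade $g$ vanishes.

By Lemma 5(1), the $\ell_r$ are distinct up to sign. Thus the numbers $\ell_r(\mathbf t)$ are distinct up to sign for a dense set of $\mathbf t$. For such a $\mathbf t$, restrict eq.(11) to the line $\mathbf t+s\mathbf e$. The functions $A_0,A_r,B_r$ are constant on this line, and Lemma 4 shows that they vanish there. By continuity they vanish identically. The induction hypothesis shows that all their coefficients are zero. **Q.E.D.**

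For the arctangent, the outputs of the representatives satisfy no polynomial relation at all.

**Lemma 7** *Let $\rho=\arctan$. Then $x_1,\dots,x_L$ and the $h_r$ $(r\in R)$ are algebraically independent over $\mathbf C$. As polynomials in these variables, the functions $1+iz_r$ and $1-iz_r$ $(r\in R)$ have degree one and are pairwise nonproportional.*

**[Proof]** First let $z,z'$ be real nonconstant functions with $1+iz=\beta(1+iz')$ for a constant $\beta$. Differentiation shows that $\beta$ is real. Taking real parts gives $\beta=1$, and hence $z=z'$. Applied to the functions $\pm z_r$, this proves nonproportionality.

We prove independence by induction along $R$. Fix $r\in R$, and assume that $\mathbf x$ and the $h_{r'}$ with $r'\in R$, $r'<r$, are algebraically independent. For every representative $r'\le r$, the function $z_{r'}$ is a polynomial of degree one in these variables, and

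$$
e^{2ih_{r'}}=\frac{1+iz_{r'}}{1-iz_{r'}}.\tag{12}
$$

By unique factorization, no nontrivial product of integer powers of these quotients is constant. Hence no nontrivial rational combination of the $h_{r'}$, $r'\le r$, is constant.

Apply Lemma 3 to $\mathbf y=(2ih_{r'})_{r'\le r}$. By eq.(12), $e^{\mathbf y}$ already lies in $\mathbf C(\mathbf x,\mathbf y)$. Thus $\mathbf x,\mathbf y$ are algebraically independent, which completes the induction. **Q.E.D.**

Put $K=\{0,1,\dots,L\}\cup R$. For both activation functions we now know that

$$
\text{the functions }h_k\ (k\in K)\text{ are linearly independent.}\tag{13}
$$

For $\arctan$ this follows from Lemma 7. For $\tau$ it follows from Lemma 6 with a constant grading; in that case it is essentially due to Vlačić and Bölcskei (2021).

**Remark:** By (13), constant units and twins can be found in one pass through the network. Write each $z_a$ in terms of $1$, the inputs and the representatives already found, and compare the coefficient vectors. In particular, an irreducible network has no constant hidden unit and no twins. Indeed, let $a$ be the first hidden unit that is constant or is a twin of an earlier unit. Then $h_0,\dots,h_{a-1}$ are linearly independent, so condition (1) or (3) of Definition 2 fails.

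For a nonconstant hidden unit $a$, let $\lambda(a)$ be the largest $k\in K$ such that $h_k$ occurs in the expansion of $z_a$. Then $\lambda(a)=\lambda(a^*)<a^*$. By (13), the restriction of $\lambda$ to $R$ is a grading.

In a weakly irreducible network, different parents $b$ of a unit have different $b^*$. No cancellation occurs in the expansion, and so

$$
\lambda(a)=\max\{b^*\mid w_{ab}\ne0\}.\tag{14}
$$

For every active edge $b\to a$ between hidden units of such a network, it follows that

$$
\lambda(b)<b^*\le\lambda(a).\tag{15}
$$

**Lemma 8** *Consider the pairs $(k,S)$ with $k\in K$, $S\subset R$, and $\lambda$ injective on $S$. If $\rho=\tau$ and $k\in R$, require also that $\lambda(k)\notin\lambda(S)$. Then the functions*

$$
\Psi_{k,S}=h_k\prod_{r\in S}\rho'(z_r)
$$

*are linearly independent.*

**[Proof]** For $\rho=\tau$, these are distinct members of the family (10) for the grading $\lambda$.

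Let $\rho=\arctan$. By Lemma 7 we may regard the $h_j$, $j\in K\setminus\{0\}$, as independent variables. Let $F_j$ be the field of complex rational functions of the variables preceding $h_j$.

If $\lambda(r)=j$, then $1+z_r^2$ is a quadratic polynomial in $h_j$ over $F_j$. Its factors $1\pm iz_r$ have constant leading coefficients. Two such factors can therefore be proportional over $F_j$ only if they are proportional over $\mathbf C$. By Lemma 7, these quadratics are pairwise coprime. Uniqueness of partial fractions shows that

$$
1,\qquad h_j,\qquad\frac1{1+z_r^2},\qquad\frac{h_j}{1+z_r^2}\qquad(r\in R,\ \lambda(r)=j)\tag{16}
$$

are elements of $F_j(h_j)$ that are linearly independent over $F_j$.

By induction on $j$, the products formed by choosing one element from each list (16) are linearly independent over $\mathbf C$. Each $\Psi_{k,S}$ is such a product, and different pairs $(k,S)$ give different choices. **Q.E.D.**

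**Lemma 9** *Let the network be weakly irreducible. If $\rho=\tau$, assume also the following condition:*

> (∗) *For every edge $b\to a$ between hidden units and every hidden unit $c$ on an active path starting at $a$, including $c=a$, we have $\lambda(b)\ne\lambda(c)$.*

*Then $I(\boldsymbol\theta)$ is positive definite.*

**[Proof]** Suppose that $\dot{\mathbf f}\equiv\mathbf 0$, and fix an output $o$. By eq.(9), the function multiplying $w_\alpha v_{a_0b}$ in eq.(4) is $\pm\Psi_{b^*,S}$, where $S=\{a_0^*,\dots,a_{m-1}^*\}$. By eq.(15), $\lambda$ increases strictly along $a_0,\dots,a_{m-1}$. Together with (∗) when $\rho=\tau$, this shows that $(b^*,S)$ is one of the pairs in Lemma 8.

The pair $(b^*,S)$ determines $(\alpha,b)$. Indeed, ordering $S$ by $\lambda$ recovers the sequence $a_0^*,\dots,a_{m-1}^*$. A unit has at most one parent with a given representative. Starting from $a_m=o$, we therefore recover $a_{m-1},\dots,a_0$ in turn, and finally $b$.

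Lemma 8 now gives $w_\alpha v_{a_0b}=0$ for every term of eq.(4). Every non-input unit starts an active path to some output, because every hidden unit has an active outgoing edge. Hence $\mathbf v=\mathbf 0$, and Lemma 1 applies. **Q.E.D.**

### Proof of Theorem 1

Let the network be irreducible. By the Remark, it is weakly irreducible and every hidden unit is its own representative. By eq.(14), $\lambda(c)$ is the last active parent of $c$ for every hidden $c$.

Let $b\to a$ be an edge between hidden units. If a hidden unit $c\ne a$ lies on an active path starting at $a$, its predecessor on that path is an active parent whose number is at least $a$. Therefore

$$
\lambda(c)\ge a>b>\lambda(b).\tag{17}
$$

Thus (∗) can fail only if $\lambda(b)=\lambda(a)=:p$ for some such edge. In that case $(p,b,a)$ is a triangle, and $w_{ab}=0$ because $b>p$. Lemma 9 proves assertion (2). Assertion (1) follows from (2) and Lemma 2. **Q.E.D.**

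### Proof of Theorem 2

The conditions are sufficient by Theorem 1. For necessity, we construct a counterexample in each of two cases. We may number the units so that every layer is an interval.

#### Case (1): $G$ has a triangle

Let $(p,b,a_1)$ be a triangle. Choose another unit $a_2$ in the layer of $a_1$, and a common child $c$ of $a_1$ and $a_2$. Give weight zero to

- the edges entering $b$, $a_1$ or $a_2$, except those from $p$;
- the edges leaving $a_1$ or $a_2$, except those to $c$.

Give every other edge weight one. Put $\zeta_b=0$, $\zeta_{a_1}=1$ and $\zeta_{a_2}=2$, and give the remaining units distinct biases larger than $2$.

We check irreducibility. The units $b,a_1,a_2$ have the active parent $p$. Every other hidden unit has a parent outside $\{a_1,a_2\}$, because the layer of $a_1$ has a third unit, and the edge from this parent is active. The units $a_1,a_2$ have active edges to $c$. Every other hidden unit has a child outside $\{b,a_1,a_2\}$, since each layer contains such a unit, and the edge to this child is active. Finally, the biases have distinct absolute values.

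We have $z_b=h_p$ and $z_{a_j}=h_p+j$ for $j=1,2$. Choose the nonzero direction $\mathbf v$, supported on the parameters of $a_1,a_2,c$, given by

$$
\delta_{a_j}=(-1)^{j-1}\big(h_b\sinh^2j+\sinh j\cosh j\big),\qquad\delta_c=h_{a_2}-h_{a_1}.
$$

By eq.(5),

$$
\tau'(z_{a_1})\delta_{a_1}+\tau'(z_{a_2})\delta_{a_2}=(h_{a_1}-h_b)-(h_{a_2}-h_b)=-\delta_c.
$$

Induction along the numbering in eq.(3) now gives $\dot z_{a_j}=\delta_{a_j}$, and $\dot z_a=0$ for every other non-input unit $a$, including $c$. Hence $\dot{\mathbf f}\equiv\mathbf 0$, and this irreducible network is singular.

#### Case (2): $G$ has no triangle and is not confluent

Take hidden units $b<a$ with a common parent $p$ and no common child. They lie in different layers, and we may take each to be the first unit of its layer. Give weight zero to the edges entering $a$ or $b$, except those from $p$. Give every other edge weight one. Put $\zeta_a=\zeta_b=0$, and choose the other biases positive and distinct. The network is reducible, and $h_a=h_b$.

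We claim that no hidden unit is constant and that $a,b$ are the only twins. Assume this for the units preceding a hidden unit $c$. Then $z_c$ is $\zeta_c$ plus a nonzero combination, with nonnegative coefficients, of the $h_k$ with $k\in K\setminus\{0\}$. By (13), it is nonconstant, and $c$ can be a twin of an earlier unit only if their biases have the same absolute value. This proves the claim by induction.

Every hidden unit has a child other than $a$ and $b$, and the edge to that child is active. Since $a$ and $b$ have no common child, the network is weakly irreducible.

The last active parent of $a$ and of $b$ is $p$. For any other hidden unit, it is the last unit of some layer. It is never $a$, so it is an input or its own representative. By eq.(14), $\lambda(c)$ is again the last active parent of $c$ for every hidden $c$. Eq.(17) and the absence of triangles then give (∗). By Lemma 9, this reducible network has a positive definite information matrix. **Q.E.D.**

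### Proof of Theorem 3

Necessity is Lemma 2. Let the network be weakly irreducible. Case (1) is contained in Lemma 9. In case (2), eq.(15) gives $\lambda(b)<\lambda(a)\le\lambda(c)$ for the units in (∗), so Lemma 9 applies.

In case (3), we show by induction on the hidden unit $a$ that

$$
d(a)=d(a^*)=d(\lambda(a))+1.
$$

Since $\lambda(a)=\lambda(a^*)$, eq.(14) provides a parent $p$ of $a$ and a parent $p'$ of $a^*$ with $p^*=(p')^*=\lambda(a)$. Both precede $a$, and each is an input or is covered by the induction hypothesis. Hence $d(p)=d(p')=d(\lambda(a))$, which proves the formula.

The units in (∗) satisfy $d(b)<d(c)$, so $\lambda(b)\ne\lambda(c)$. Lemma 9 applies again. **Q.E.D.**

### Proof of Corollary 1

Unfold eq.(8) into a network on a block graph. The $l$th hidden layer has biases $\boldsymbol\zeta_l$, weights $W_l$ from the inputs, and weights $W_lU_k$ from the $k$th hidden layer for each $k<l$. The outputs have zero biases, identity weights from the inputs, and weights $U_l$ from the $l$th hidden layer. All the original parameters occur among the new ones, so the change of parameters has an injective derivative.

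Suppose that every block is irreducible. The last active parent of a unit in layer $l$ lies in layer $l-1$, where the inputs form layer $0$. Units of different layers thus have different last active parents. It follows that the unfolded network is irreducible and has no triangle of the kind described in Theorem 1(2). Its information matrix is positive definite, and hence so is that of eq.(8).

Conversely, suppose that a block is reducible. There are three possibilities.

- A unit has zero outgoing weights. We vary its bias.
- Two units agree up to sign. We vary their outgoing weights so that the changes cancel.
- A unit has zero incoming weights. Its contribution is a constant vector in $\mathbf R^L$, which depends on its $L$ outgoing weights and its bias. Some nonzero direction in these $L+1$ parameters has zero derivative.

In each case the derivative of the block vanishes identically in a nonzero direction, and so does that of $\mathbf f$. **Q.E.D.**

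## 5 CONCLUSION

Irreducibility guarantees a regular Fisher information matrix for sigmoidal networks on every graph without triangles. For block graphs with hidden widths at least three, this condition is also necessary, and confluence decides whether the converse implication holds as well. When a triangle is present, removing redundant hidden units may fail to restore regularity. In the example of Section 3, the information matrix is singular at a minimal network satisfying the null hypothesis $\omega=0$, so the standard derivation of a test for that connection does not apply. For arctangent networks, constant units, units with no active outgoing edge, and twins with a common child account for all singularities on all graphs.

For sigmoidal networks, we have not classified all singular parameters on all graphs. Theorem 1(2) gives a necessary condition for an irreducible network to be singular, and eq.(5) produces examples, but an explicit necessary and sufficient condition remains open. It would also be interesting to know which activation functions besides the arctangent satisfy Theorem 3(1).
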